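\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\hF}{\widehat{F}}
\DeclareMathOperator{\sym}{sym}

\title{Debiasing conditional stochastic optimization\\ without losing convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a convex conditional stochastic optimization problem can be turned into an ordinary convex stochastic program. This requires a random function, built from finitely many samples, that is convex with probability one and whose mean is exactly the nested objective. Nested Monte Carlo is biased, and the known unbiased estimators destroy convexity. We construct a convex unbiased estimator with finite variance and finite expected cost for every strongly convex problem whose inner function is bounded and smooth and whose outer function has a H\"older continuous third derivative. The condition on the outer function is sharp: for a generic function with three continuous derivatives, no such estimator exists. For the squared loss with a linear predictor, we also determine the optimal cost. If the objective is $\lambda$-strongly convex, the number of samples needed for gradient variance $v$, in the worst case over the dimension, is of exact order $1/v+1/(\lambda\sqrt v)$. Our lower bounds hold for all adaptive sampling procedures.
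\end{abstract}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 90C15, 90C25, 62L12}

\section{Introduction}\label{sec:intro}
Let $\Xcal$ be the closed unit ball of $\RR^d$. \emph{Conditional stochastic optimization (CSO)} \cite{HCH20,HZCH20} is the problem
\begin{align}\label{eq:CSO}
\min_{x\in\Xcal}F(x),\qquad F(x)=\EE_\xi\left[f_\xi\left(\EE_{\eta\mid\xi}[g_\eta(x,\xi)]\right)\right],
\end{align}
where $g_\eta(\cdot,\xi):\Xcal\to\RR^k$ and $f_\xi:\RR^k\to\RR$. The laws of $\xi$ and of $\eta$ given $\xi$ are accessible only through samples. We are interested in convex $F$, and we write $q(x)=\|x\|^2/2$ throughout. The following example already shows the obstacle.

\begin{example}\label{exm:iv}
In linear instrumental variable regression \cite{CRHB24,GK23}, $\xi$ consists of a response $u\in\RR$ and an instrument, and $\eta$ is a feature vector $a\in\RR^d$ drawn given the instrument. With a ridge parameter $\lambda_0\ge0$, the objective is the convex function
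\begin{align}\label{eq:iv}
F(x)=\tfrac12\,\EE_\xi\left[\left(u-\EE[a\mid\xi]^\top x\right)^2\right]+\lambda_0q(x).
\end{align}
Replacing $\EE[a\mid\xi]$ by an average of $M$ samples keeps convexity but causes a bias of order $1/M$. With two conditional samples $a,a'$, the product $\frac12(u-a^\top x)(u-a'^\top x)$ is unbiased for the first term. Its Hessian, however, is indefinite whenever $a$ and $a'$ are linearly independent.
\end{example}

The same conflict runs through the literature on CSO. The sample average approximation of \cite{HCH20} is convex when $f_\xi$ is convex and $g_\eta$ is affine, but its inner sample size has to grow with the accuracy. Extrapolation \cite{HK23} and multilevel Monte Carlo (MLMC) methods \cite{BGP19,HCH21,SHK26} reduce or remove the bias by taking differences of such approximations, which are no longer convex. In particular, Goda and Kitade \cite{GK23} proved that a randomized MLMC estimator of $\nabla F$ is unbiased with finite variance and expected cost if $f_\xi$ has a H\"older continuous second derivative. They also compared three unbiased estimators for the squared loss.

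Their theorem makes the theory of stochastic gradient descent available for CSO. Much of stochastic programming, however, assumes that each sampled function is convex. This is what makes a sample average approximation a convex program, and it underlies the stability analysis of empirical minimizers \cite{SSSS09} and of stochastic proximal methods \cite{AD19}. Unbiasedness, in turn, makes the empirical minimum a statistical lower bound on the true one \cite{MMW99}. The difficulty of having both is familiar in regression with measurement errors, where one either accepts a nonconvex unbiased loss \cite{LW12} or projects it onto the convex ones and loses unbiasedness \cite{DZ17}. For label noise with known rates, the unbiased loss stays convex under a symmetry condition \cite{NDRT13}. We know of no general construction, and no lower bound, for nested expectations.

The closest results concern scalar estimators with a restricted range: Bernoulli factories \cite{KO94,H16}, whose running time is tied to smoothness in \cite{NP05,HNP11}, and nonnegative unbiased estimators \cite{LDL14,JT15}. Convexity imposes infinitely many sign constraints on a single random function.

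The purpose of this paper is to find out when convexity and unbiasedness are compatible, and at what cost. In Section~\ref{sec:mlmc} we show that they are compatible for strongly convex problems if $f_\xi$ has one more derivative than in \cite{GK23} (Theorems~\ref{thm:general} and~\ref{thm:ridge}), and that no method can do without this derivative (Theorem~\ref{thm:sharp}). In Section~\ref{sec:special} we determine the optimal cost for Example~\ref{exm:iv} up to an absolute constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\section{Convex MLMC estimation}\label{sec:mlmc}
\subsection{Setting}
We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|g\|_{C^m}$ is the largest of the supremum norms on $\Xcal$ of the derivatives of order at most $m$, and $\|g\|_{C^{2,\gamma}}$ adds to $\|g\|_{C^2}$ the $\gamma$-H\"older seminorm of the second derivative.

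An \emph{estimator} is a randomized sequential procedure. At each step, depending on what it has seen, it draws either a new outer sample $\xi$ or a conditional sample $\eta$ for any earlier outer sample. It stops almost surely and returns a function $\hF:\Xcal\to\RR$. Its \emph{cost} is the total number of draws. It may use the constants in our assumptions, but not the underlying laws.

We call the estimator \emph{convex unbiased} for a class of problems if, for every problem in the class, $\hF$ is almost surely convex and $\EE[\hF(x)]=F(x)$ for all $x\in\Xcal$. Its \emph{variance} is
\[ \sup_{\|x\|<1}\EE\left[\|\nabla\hF(x)-\nabla F(x)\|^2\right]. \]
The functions we construct are smooth. In the lower bounds, $\nabla\hF$ may be any measurable choice of subgradient.

\begin{assumption}\label{ass}
There are $L\ge1$, $0<\rho\le1$ and a separable Hilbert space $\Hcal$ of functions $\Xcal\to\RR^k$ with $\|g\|_{C^3}\le\|g\|_\Hcal$ such that the following holds almost surely. We have $\|g_\eta(\cdot,\xi)\|_\Hcal\le L$. On the ball of radius $L$, the function $f_\xi$ and its first three derivatives are bounded by $L$, and the third derivative is $\rho$-H\"older continuous with constant $L$.
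\end{assumption}

For affine maps $g(x)=Ax+b$ we can take $\|g\|_\Hcal=\sqrt2\,\|(A,b)\|_F$. For general smooth maps we can take a multiple of a Sobolev norm of order greater than $3+d/2$. In this section, $C$ denotes constants depending only on $L$ and $\rho$.

\subsection{Convex unbiased estimators}
We start from the randomized antithetic estimator of \cite{BGP19,GK23}, which builds on \cite{M11,GS14,RG15}, and apply it to whole functions. Fix $\tau>1$ and $2<p\le3$, close enough to $1$ and $2$ that
\begin{align}\label{eq:exponents}
\tau(p-1)<p(2+\rho)/4 .
\end{align}
Given an integer $M\ge1$, draw $\xi$, and draw a level $\ell\ge1$ with probability $\omega_\ell\propto2^{-\tau\ell}$. Let $\bar g$ be an average of $M$ conditional samples of $g_\eta(\cdot,\xi)$. Let $\bar g^{(a)}$ and $\bar g^{(b)}$ be averages of $2^{\ell-1}M$ further samples each. Define $h_\ell=(\bar g^{(a)}-\bar g^{(b)})/2$ and
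\begin{align}\label{eq:U}
\Delta_\ell=f_\xi\circ\frac{\bar g^{(a)}+\bar g^{(b)}}2-\frac{f_\xi\circ\bar g^{(a)}+f_\xi\circ\bar g^{(b)}}2,\qquad U^M=f_\xi\circ\bar g+\frac{\Delta_\ell}{\omega_\ell}.
\end{align}

\begin{lemma}\label{lem:mlmc}
Under Assumption~\ref{ass}, we have $\|\Delta_\ell\|_{C^2}\le c_0\|h_\ell\|_\Hcal^{1+\rho}$ with $c_0=c_0(L,\rho)$. The function $U^M$ is unbiased for $F$ and has expected cost at most $CM$. Moreover, with $\gamma=\rho/4$,
\[ \EE\left[\|U^M\|_{C^{2,\gamma}}^p\right]\le C\qquad\text{and}\qquad\left\|\,\|h_\ell\|_\Hcal^{1+\rho}/\omega_\ell\right\|_{L^p}\le CM^{-(1+\rho)/2}. \]
\end{lemma}

Convexity can be restored by adding $Dq$, where $D\ge0$ is the observed lack of curvature. This creates the bias $\EE[D]q$, and $\EE[D]$ is unknown. Subtracting an independent copy of $Dq$ would destroy convexity again. Instead, we raise $D$ to a larger random variable whose mean is known exactly.

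\begin{lemma}\label{lem:topup}
Let $2<p\le3$, $\delta=(p-2)/2$, $\beta>0$ and $0<\theta\le1$. Let $D\ge0$ have an unknown law with $\|D\|_{L^p}\le\theta\beta/4$. From a realization of $D$ and a random number of independent copies, one can generate $W$ such that
\[ W\ge D,\qquad\EE[W]=\beta,\qquad\VV[W]\le C_p\,\theta^{2+\delta}\beta^2 . \]
The expected number of copies is at most $C_p\theta^\delta$, where $C_p$ depends only on $p$.
\end{lemma}

Both lemmas are proved in \ref{app:lemmas}. The second uses Huber's linear Bernoulli factory \cite{H16} at every dyadic level of the tail of $D$. The idea of enforcing a sign through a linear factory appears, for bounded variables, in \cite{LDL14}.

We now define two estimators. In both, $W$ is obtained from $D$ by Lemma~\ref{lem:topup} with $\beta=\lambda/2$. The first is meant for any $\lambda$-strongly convex $F$. Let $\overline U_N$ be the average of $N$ independent copies of $U^1$, and put
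\begin{align}\label{eq:est1}
\hF^{(1)}=\overline U_N+(W-\lambda/2)\,q,\qquad D=\Big(\lambda-\min_{x\in\Xcal}\lambda_{\min}\big(\nabla^2\overline U_N(x)\big)\Big)_+ .
\end{align}
The second is meant for the regularized objective $F+\lambda q$ when $f_\xi\circ\bar g$ is always convex:
\begin{align}\label{eq:est2}
\hF^{(2)}=U^M+(W+\lambda/2)\,q,\qquad D=c_0\|h_\ell\|_\Hcal^{1+\rho}/\omega_\ell .
\end{align}

\subsection{Theoretical analysis}
Our first theorem needs no convexity of $f_\xi$ or $g_\eta$.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold and let $F$ be $\lambda$-strongly convex, $0<\lambda\le1$. There are $\kappa=\kappa(\rho)>0$ and $N_0\le Cd/\lambda^2$ such that, for every $N\ge N_0$, the estimator $\hF^{(1)}$ with $\theta=(N_0/N)^{1/2}$ is unbiased and almost surely $(\lambda/2)$-strongly convex. Its variance is at most $Cd/N$ and its expected cost is at most $CN$. More precisely,
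\[ \EE\Big[\sup_{x\in\Xcal}\|\nabla\hF^{(1)}(x)-\nabla\overline U_N(x)\|^2\Big]\le\frac{Cd}{N}\Big(\frac{N_0}{N}\Big)^{\kappa}, \]
and the expected cost is at most $1+C(N_0/N)^\kappa$ times that of $\overline U_N$.
\end{theorem}

Thus, as $N\to\infty$, convexity changes neither the variance nor the cost of the MLMC estimator to leading order. For regularized problems, the dependence on the dimension can be removed.

\begin{theorem}\label{thm:ridge}
Let Assumption~\ref{ass} hold and let $0<\lambda\le1$. Suppose that $f_\xi$ is convex, and that either $g_\eta$ is affine, or $g_\eta$ has convex components and $f_\xi$ is nondecreasing in each variable. For $\theta=1$ and a suitable $M$, the estimator $\hF^{(2)}$ is unbiased for $F+\lambda q$ and almost surely $(\lambda/2)$-strongly convex. Its variance is at most $C$ and its expected cost is at most $C\lambda^{-2/(1+\rho)}$.
\end{theorem}

Both theorems are proved in \ref{app:general}. The case $\rho=1$ covers the invariant logistic regression of \cite{HCH20,GK23} with bounded features and a ridge term. The cost is then $O(1/\lambda)$, which is optimal over this class by Theorem~\ref{thm:lower} below.

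As a consequence, a single convex program estimates the minimizer at the Monte Carlo rate and gives a statistical lower bound on the minimum.

\begin{corollary}\label{cor:saa}
Let $\hF$ be one of the estimators above, with variance at most $v$, and let $F$ denote its mean. The minimizers $\hat x$ of $\hF$ and $x^*$ of $F$ satisfy
\[ \EE\left[\|\hat x-x^*\|^2\right]\le4v/\lambda^2\qquad\text{and}\qquad F(x^*)-v/\lambda\le\EE[\hF(\hat x)]\le F(x^*). \]
\end{corollary}
\begin{proof}
Let $e=\nabla\hF(x^*)-\nabla F(x^*)$. Then $\EE\|e\|^2\le v$, by Fatou's lemma if $\|x^*\|=1$. Strong convexity and the first-order conditions at $\hat x$ and $x^*$ give $\frac\lambda2\|\hat x-x^*\|^2\le e^\top(x^*-\hat x)$ and
\[ \hF(x^*)\ge\hF(\hat x)\ge\hF(x^*)+e^\top(\hat x-x^*)+\tfrac\lambda4\|\hat x-x^*\|^2\ge\hF(x^*)-\|e\|^2/\lambda . \]
Both claims follow by taking expectations.
\end{proof}

One may suspect that the third derivative in Assumption~\ref{ass} is an artifact of adding multiples of $q$. It is not, even for the simplest problems. Let $d=k=1$, let $\xi$ be constant, and let $g_\eta(x)=x+\eta$, where $\eta=\pm1$ has unknown mean $\mu$. The objectives are
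\begin{align}\label{eq:shift}
F_\mu(x)=f(x+\mu),\qquad|\mu|\le1/2 .
\end{align}

\begin{theorem}\label{thm:sharp}
Let $f$ be convex on $[-2,2]$ with a Lipschitz derivative. Suppose that some convex unbiased estimator for the class \eqref{eq:shift} has finite variance and finite expected cost for each $\mu$. Then
\begin{align}\label{eq:besov}
[f]:=\int_0^{1/4}\int_{-1/2}^{1/2}\frac{|f''(y+t)-2f''(y)+f''(y-t)|}{t^2}\,dy\,dt<\infty .
\end{align}
This condition fails outside a meagre subset of $C^3[-2,2]$. Hence no such estimator exists for a generic $f\in C^3[-2,2]$ with $f''>1$.
\end{theorem}

The proof is given in \ref{app:sharp}. The gradient estimator of \cite{GK23} has finite variance and expected cost for all these $C^3$ functions, so the obstruction comes from convexity alone. Condition \eqref{eq:besov} is a local form of membership in the Besov space $B^3_{1,1}$. It also fails when $f''$ has a jump in $(-1/2,1/2)$, as for a Huber or squared hinge loss with a breakpoint there, and adding a ridge term does not help.

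\begin{remark}
Our cost counts samples. Computing $D$ in \eqref{eq:est1} requires a global search over $\Xcal$, which can be expensive for large $d$. The estimator \eqref{eq:est2} and the one in the next section need no such search.
\end{remark}

\section{Optimal estimation for a special case}\label{sec:special}
We return to Example~\ref{exm:iv} and assume $\|a\|\le1$ and $|u|\le1$. Suppose that $\nabla^2F\succeq\lambda I$, whether this is due to the ridge term or to the data. Write $\sym(A)=(A+A^\top)/2$. One outer sample and two conditional samples give the matrix
\begin{align}\label{eq:Gamma}
\Gamma=\sym(aa'^\top)+(\lambda_0-\lambda)I,\qquad\Sigma:=\EE[\Gamma]=\nabla^2F-\lambda I\succeq0,
\end{align}
which satisfies $\|\Gamma-\Sigma\|_F\le2$. An average of $n$ copies of $\Gamma$ can have a negative eigenvalue of order $n^{-1/2}$. The approach of Theorem~\ref{thm:general} therefore needs about $\lambda^{-2}$ samples, however large a variance we accept. Averaging the estimator of Theorem~\ref{thm:ridge} requires a ridge term and costs $O(1/(\lambda v))$ for variance $v$. We now improve on both.

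\subsection{A positive semidefinite unbiased estimator}
Let $0<\varepsilon\le\alpha\le1$. We seek an unbiased estimator of $\Sigma+\varepsilon I$ that is positive semidefinite and has error of order $\alpha$. The matrix $\Sigma(\Sigma+\alpha I)^{-1}\Sigma$ is within $\alpha$ of $\Sigma$, and it increases to $\Sigma$ as $\alpha$ decreases to zero. The key point is that, if the two outer factors are replaced by independent averages of $n$ samples, the negative eigenvalues are only of order $1/(n\alpha)$. We telescope over decreasing values of $\alpha$.

Let $K\ge1$ be an absolute constant, to be fixed in the proof, and put
\[ \alpha_j=4^{-j}\alpha,\qquad n_j=\left\lceil\frac{K8^j}{\alpha\varepsilon}\right\rceil,\qquad J=\max\{j\ge0:\alpha_j\ge\varepsilon/K\}. \]
To generate a matrix $S_j$, average $n_j$ copies of $\Gamma$, set the negative eigenvalues to zero, and add $\alpha_jI$. Define
\begin{align*}
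Y_0&=\sym(QS_0^{-1}Q'),\\
Y_j&=\sym\big(Q(S_j^{-1}-S_{j-1}^{-1})Q'\big)\qquad(1\le j\le J),\\
Y_{J+1}&=Q-\sym(QS_J^{-1}Q').
\end{align*}
In $Y_j$, the matrices $Q$ and $Q'$ are averages of $n_{\min(j,J)}$ copies of $\Gamma$. They and the matrices $S_i$ are generated independently, and afresh for every $j$. By independence, $\sum_j\EE[Y_j]=\Sigma$.

Let $\beta_j=2^{-j-2}\varepsilon$ for $j\le J$ and $\beta_{J+1}=\varepsilon-\sum_{j\le J}\beta_j\ge\varepsilon/2$. Obtain $W_j$ from $D_j=(-\lambda_{\min}(Y_j))_+$ by Lemma~\ref{lem:topup} with $p=3$, $\theta=1$ and $\beta=\beta_j$. With independent Bernoulli variables $B_j$ of mean $12^{-j}$, our estimator is
\begin{align}\label{eq:H}
H=\sum_{j=0}^{J+1}12^jB_j\,(Y_j+W_jI),
\end{align}
where a term is simulated only if $B_j=1$.

\subsection{Theoretical analysis}
In this subsection $c$ and $C$ are positive absolute constants.

\begin{proposition}\label{prop:matrix}
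Let $\Gamma$ be any random symmetric matrix with mean $\Sigma\succeq0$ and $\|\Gamma-\Sigma\|_F\le2$. Then
\[ H\succeq0,\qquad\EE[H]=\Sigma+\varepsilon I,\qquad\EE\left[\|H-\Sigma\|^2\right]\le C\alpha^2, \]
and $H$ uses at most $C/(\alpha\varepsilon)$ copies of $\Gamma$ in expectation.
\end{proposition}

\begin{theorem}\label{thm:upper}
Let $\lambda,v\in(0,1]$. For the $\lambda$-strongly convex problems \eqref{eq:iv} with $\|a\|\le1$ and $|u|\le1$, there is an unbiased estimator that is almost surely $(\lambda/2)$-strongly convex, has variance at most $v$, and has expected cost at most
\[ C\left(\frac1v+\frac1{\lambda\sqrt v}\right). \]
It draws at most two conditional samples for each outer sample.
\end{theorem}

Neither more conditional samples nor a non-quadratic $\hF$ can improve this dimension-free bound.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\lambda,v\in(0,1]$. Consider the problems \eqref{eq:iv} with $\lambda_0=\lambda$, $\|a\|\le1$ and $|u|\le1$. If a convex unbiased estimator has variance at most $v$ and expected cost at most $\overline T$ on each of them, then
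\[ \overline T\ge c\left(\frac1v+\frac{\min(d,v^{-1/2})}{\lambda}\right). \]
\end{theorem}

The proofs are given in \ref{app:upper} and \ref{app:lower}. The bounds agree whenever $d\ge v^{-1/2}$. They also agree in every dimension $d\ge2$ when $v$ is of order one or $v\le\lambda^2$. Without the convexity requirement, the product estimator of Example~\ref{exm:iv} costs $O(1/v)$. Uniformly in the dimension, convexity therefore costs only a constant factor if and only if $v=O(\lambda^2)$.

\begin{remark}
Strong convexity cannot be dropped. Adding $\lambda q$ to a convex unbiased estimator for $\lambda_0=0$ gives one for $\lambda_0=\lambda$ with the same variance and cost. Letting $\lambda\to0$ in Theorem~\ref{thm:lower} shows that, for $\lambda_0=0$ and $d\ge2$, the variance and the expected cost cannot both be bounded over all problems \eqref{eq:iv}.
\end{remark}

\section{Concluding remarks}
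We have shown that a smooth, strongly convex CSO problem is an ordinary stochastic program with a convex integrand that can be simulated exactly, with finite variance and finite expected cost. The smoothness threshold for the outer function is three derivatives. For the squared loss, convexity adds a term of order $1/(\lambda\sqrt v)$ to the Monte Carlo cost. Our results are theoretical, and we have neither optimized the constants nor tested the estimators numerically.

Three questions remain.
\begin{itemize}
\item For the squared loss and $d<v^{-1/2}$, can the lower bound $1/v+d/\lambda$ be attained?
\item What is the optimal dimension-free cost for other smooth losses when $v$ is small?
\item Can the global search in \eqref{eq:est1} be replaced by a computation that is polynomial in $d$?
\end{itemize}

\appendix
\def\thesection{Appendix~\Alph{section}}

\section{Proofs of Lemmas~\ref{lem:mlmc} and~\ref{lem:topup}}\label{app:lemmas}
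Let $Z_1,\dots,Z_n$ be independent centred elements of a separable Hilbert space with $\|Z_i\|\le b$. By \cite[Theorem~3.5]{P94}, $\PP(\|\sum_iZ_i\|>t)\le2\exp(-t^2/(2nb^2))$. Hence, with an absolute constant $C$,
\begin{align}\label{eq:hilbert}
\Big\|\,\big\|\tfrac1n\textstyle\sum_iZ_i\big\|\,\Big\|_{L^6}\le Cb/\sqrt n .
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:mlmc}]
Let $\|g\|_\Hcal\le L$. Fix $x\in\Xcal$ and a unit direction, and let $y_0,y_1,y_2$ be the value and the first two directional derivatives of $g$ at $x$. The corresponding quantities for $f_\xi\circ g$ are
\[ f_\xi(y_0),\qquad\nabla f_\xi(y_0)^\top y_1,\qquad y_1^\top\nabla^2f_\xi(y_0)y_1+\nabla f_\xi(y_0)^\top y_2 . \]
Each is a function $\Psi$ of $y=(y_0,y_1,y_2)$ whose gradient is $\rho$-H\"older continuous with constant $C$ on $\{\max_i\|y_i\|\le L\}$. The linear terms cancel in a symmetric difference, so
\[ \left|\Psi(y)-\tfrac12\big(\Psi(y+z)+\Psi(y-z)\big)\right|\le C\|z\|^{1+\rho}. \]
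This proves $\|\Delta_\ell\|_{C^2}\le c_0\|h_\ell\|_\Hcal^{1+\rho}$.

The chain rule also gives $\|\Delta_\ell\|_{C^3}\le C$. Therefore
\[ \|\nabla^2\Delta_\ell(x)-\nabla^2\Delta_\ell(x')\|\le C\min\big(\|h_\ell\|_\Hcal^{1+\rho},\|x-x'\|\big)\le C\|h_\ell\|_\Hcal^{(1+\rho)(1-\gamma)}\|x-x'\|^\gamma . \]
Since $(1+\rho)(1-\gamma)\ge1+\rho/2$ and $\|h_\ell\|_\Hcal\le L$, we get $\|\Delta_\ell\|_{C^{2,\gamma}}\le C\|h_\ell\|_\Hcal^{1+\rho/2}$. Applying \eqref{eq:hilbert} conditionally on $\xi$ and $\ell$, we obtain, for $1+\rho/2\le s\le2$,
\[ \EE\left[\big(\|h_\ell\|_\Hcal^{s}/\omega_\ell\big)^p\right]\le C\sum_{\ell\ge1}2^{\tau(p-1)\ell}(2^\ell M)^{-sp/2}\le CM^{-sp/2}, \]
where the series converges by \eqref{eq:exponents}. The choices $s=1+\rho/2$ and $s=1+\rho$ give the two moment bounds.

In particular, $U^M$ is integrable in $C^2$. Given $\xi$, its mean telescopes to the limit of $\EE[f_\xi\circ\bar g_n\mid\xi]$, where $\bar g_n$ is an average of $n=2^\ell M$ samples. By the law of large numbers and bounded convergence, this limit is $f_\xi\circ\EE_{\eta\mid\xi}[g_\eta]$. Thus $\EE[U^M]=F$, and the same holds for the first two derivatives. The expected cost is $1+M+M\sum_\ell\omega_\ell2^\ell\le CM$.
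\end{proof}

For Lemma~\ref{lem:topup} we use the following result of Huber \cite{H16}. Let $A>1$ be known, and let independent coins have an unknown success probability $\pi$ with $A\pi\le1/2$. Then one can generate a coin with success probability exactly $A\pi$ using at most $19A$ of the given coins in expectation.

\begin{proof}[Proof of Lemma~\ref{lem:topup}]
By scaling, let $\beta=1$. For $j\ge0$ put
\[ \pi_j=\PP(D>2^{j-1}),\qquad b_j=\tfrac12(\theta2^{-j})^p,\qquad r_j=\tfrac12(\theta2^{-j})^{p+\delta}. \]
Markov's inequality gives $\pi_j\le2^{-p}(\theta2^{-j})^p\le b_j/2$. We also have $\sum_jr_j\le2/3$, and the known number $w=1-\sum_j2^{j-1}b_j$ is at least $1/2$.

Let $R_1=\sum_{j\ge0}2^{j-1}\one\{D>2^{j-1}\}$. It vanishes if $D\le1/2$, and equals $2^i-1/2$ if $2^{i-1}<D\le2^i$ with $i\ge0$. Hence $w+R_1\ge D$, and
\[ \EE[R_1^2]\le4\,\EE[D^2\one\{D>1/2\}]\le2^p\,\EE[D^p]\le\theta^p . \]

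Next, select the index $j$ with probability $r_j$, and select none with the remaining probability. If none is selected, put $R_2=0$. Otherwise apply Huber's factory with $A=1/b_j$ to independent copies of $\one\{D>2^{j-1}\}$. This yields a coin $I_j$ of mean $\pi_j/b_j$, and we put $R_2=2^{j-1}b_j(1-I_j)/r_j\ge0$.

The variable $W=w+R_1+R_2$ satisfies $W\ge D$ and
\[ \EE[W]=w+\sum_j2^{j-1}\pi_j+\sum_j2^{j-1}(b_j-\pi_j)=1 . \]
Since $p-\delta=2+\delta$,
\[ \EE[R_2^2]\le\sum_j\frac{4^{j-1}b_j^2}{r_j}=\frac{\theta^{2+\delta}}8\sum_j2^{-j\delta}. \]
Thus $\VV[W]\le2\EE[R_1^2]+2\EE[R_2^2]\le C_p\theta^{2+\delta}$. The expected number of copies is at most $19\sum_jr_j/b_j=19\theta^\delta\sum_j2^{-j\delta}$.
\end{proof}

When a copy of $D$ has a random cost, Wald's identity shows that the expected additional cost is at most $C_p\theta^\delta$ times the expected cost of one copy.

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:ridge}}\label{app:general}
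\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $U_1,\dots,U_N$ be the copies of $U^1$, and let $R_i=\|U_i\|_{C^{2,\gamma}}$. For $t=(x,w)\in\Xcal\times\Xcal$, put $\zeta_i(t)=w^\top\nabla^2U_i(x)w$. Since $\nabla^2F\succeq\lambda I$,
\[ D\le\sup_t\Big|\frac1N\sum_i\big(\zeta_i(t)-\EE[\zeta_i(t)]\big)\Big| . \]
By symmetrization, $\|D\|_{L^p}\le2\|\sup_t|G(t)|\|_{L^p}$, where $G(t)=N^{-1}\sum_i\sigma_i\zeta_i(t)$ and the $\sigma_i$ are independent random signs.

We have $G(0)=0$ and $|\zeta_i(t)-\zeta_i(t')|\le CR_i\|t-t'\|^\gamma$. Given the $U_i$, Hoeffding's inequality shows that $G$ has sub-Gaussian increments for the metric
\[ CN^{-1}\Big(\sum_iR_i^2\Big)^{1/2}\|t-t'\|^\gamma . \]
For such a process, Dudley's inequality \cite[Theorem~8.1.6]{V18} bounds the $L^p$ norm of $\sup_t|G(t)-G(0)|$ by a constant times the integral, over all radii, of the square root of the logarithm of the covering number. For the metric $\|t-t'\|^\gamma$ and a radius $s$ below the diameter, the covering number is at most $(C/s)^{2d/\gamma}$. The conditional $L^p$ norm is therefore at most $C\sqrt d\,N^{-1}(\sum_iR_i^2)^{1/2}$. Minkowski's inequality in $L^{p/2}$ and Lemma~\ref{lem:mlmc} now give
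\[ \|D\|_{L^p}\le C_0\sqrt{d/N},\qquad C_0=C_0(L,\rho). \]

Put $N_0=64C_0^2d/\lambda^2$. For $N\ge N_0$ the last bound equals $\theta\lambda/8$, so Lemma~\ref{lem:topup} applies with $\beta=\lambda/2$. Since $\EE[W]=\lambda/2$, the estimator is unbiased. Since $W\ge D$,
\[ \nabla^2\hF^{(1)}\succeq(\lambda-D+W-\lambda/2)I\succeq(\lambda/2)I . \]
Finally,
\[ \EE\Big[\sup_x\|\nabla\hF^{(1)}(x)-\nabla\overline U_N(x)\|^2\Big]=\VV[W]\le C\lambda^2\theta^{2+\delta}\le\frac{Cd}N\,\theta^\delta, \]
and the expected number of additional copies of $\overline U_N$ is at most $C\theta^\delta$. By Lemma~\ref{lem:mlmc}, $\overline U_N$ has variance at most $C/N$ and expected cost at most $CN$. The theorem follows with $\kappa=\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
The function $f_\xi\circ\bar g$ is convex by assumption, and $\Delta_\ell/\omega_\ell+Dq$ is convex by Lemma~\ref{lem:mlmc}. The same lemma gives $\|D\|_{L^p}\le CM^{-(1+\rho)/2}$. This is at most $\lambda/8$ for some integer $M\le C\lambda^{-2/(1+\rho)}$, and then Lemma~\ref{lem:topup} applies. As $W\ge D$, the function $\hF^{(2)}-(\lambda/2)q$ is convex. As $\EE[W]=\lambda/2$, the mean of $\hF^{(2)}$ is $F+\lambda q$. The two lemmas bound the variance by $C$ and the expected cost by $CM$.
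\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Both lower bounds use the fact that few samples leave a smooth posterior. The argument is in the spirit of the inequalities of Wolfowitz \cite{W47} and van Trees \cite{GL95}.

Suppose that an estimator learns about parameters $\mu_1,\dots,\mu_m$ only by drawing independent signs with these means. Let $T_i$ be the number of signs drawn with mean $\mu_i$. Give the $\mu_i$ independent priors with a common density $\chi$, which is the square of a smooth function supported in $[-1/2,1/2]$. In particular, $\int\chi'^2/\chi<\infty$. Let $\Dcal$ be everything seen by the estimator, including its own random numbers. Let $s_i=\sum\eta/(1+\mu_i\eta)$, where the sum runs over the signs $\eta$ drawn with mean $\mu_i$.

\begin{lemma}\label{lem:posterior}
Suppose that the expected cost under the prior is finite. Then $\EE[s_i\mid\mu]=0$ and $\EE[s_i^2]\le2\EE[T_i]$. Given $\Dcal$, the $\mu_i$ are independent and have smooth, compactly supported densities $p_i$, with $p_i'/p_i=\chi'/\chi+s_i$ at $\mu_i$. Moreover,
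\[ \EE\int\frac{p_i'^2}{p_i}\le2\int\frac{\chi'^2}\chi+4\EE[T_i],\qquad\EE\int|p_i''|\le\int|\chi''|+\int\frac{\chi'^2}\chi+8\EE[T_i]. \]
\end{lemma}
\begin{proof}
Given $\mu$ and the past, each summand of $s_i$ has mean zero and variance $1/(1-\mu_i^2)\le2$. Optional stopping gives the first claim. The sampling and stopping decisions contribute factors to the likelihood that do not depend on $\mu$. Hence the posterior is the product of the densities $p_i(\mu_i)\propto\chi(\mu_i)\prod(1+\mu_i\eta)$. Differentiation gives
\[ \frac{p_i'}{p_i}=\frac{\chi'}\chi+s_i,\qquad\frac{p_i''}{p_i}=\frac{\chi''}\chi+2\frac{\chi'}\chi s_i+s_i^2-\sum\frac1{(1+\mu_i\eta)^2}, \]
and the last sum is at most $4T_i$. The two integrals in the statement are the conditional means, given $\Dcal$, of $(p_i'/p_i)^2$ and $|p_i''/p_i|$. The bounds follow from $2|ab|\le a^2+b^2$.
\end{proof}

We also note that a convex unbiased estimator with finite variance satisfies
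\begin{align}\label{eq:grad}
\EE[\nabla\hF(x)]=\nabla F(x)\qquad(\|x\|<1).
\end{align}
Indeed, taking expectations in the subgradient inequality shows that the left side is a subgradient of the differentiable function $F$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The second derivative of $\hF$ is a nonnegative measure. Let $\nu$ be its restriction to $(-7/8,7/8)$ and let $|\nu|$ be its mass. Since $|\nu|\le\hF'(7/8)-\hF'(-7/8)$, we have $\EE_\mu[|\nu|^2]<\infty$. By \eqref{eq:grad} and integration by parts, $\EE_\mu[\nu]$ has density $f''(x+\mu)$ on this interval.

Decompose $\EE_\mu[T_1+|\nu|^2]$ according to the finite sequence of signs observed. This writes it as a countable sum of nonnegative polynomials in $\mu$, so it is lower semicontinuous. It is finite everywhere. By Baire's theorem, it is therefore bounded on some nondegenerate interval in $[-1/8,1/8]$. Choose the prior $\chi$ with support in that interval, and let $p_1$ be the posterior density.

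For a bounded measurable $\psi$, we compute $\EE\int\psi(x+\mu)\,\nu(dx)$ in two ways. Conditioning on $\mu$ gives $\int\psi(y)f''(y)\,\PP(|y-\mu|<7/8)\,dy$. Conditioning on $\Dcal$ gives $\EE\int\psi(y)(\nu*p_1)(y)\,dy$. Hence
\begin{align}\label{eq:mixture}
f''(y)=\EE[(\nu*p_1)(y)]\qquad\text{for almost all }|y|<3/4 .
\end{align}
Thus convexity forces $f''$ to be a positive mixture of translated posterior densities.

Let $R=\int|p_1''|$. The second difference of $p_1$ with step $t$ has $L^1$ norm at most $\min(4,Rt^2)$. By \eqref{eq:mixture} and Lemma~\ref{lem:posterior},
\[ [f]\le\EE\left[|\nu|\int_0^\infty\frac{\min(4,Rt^2)}{t^2}\,dt\right]=4\,\EE\left[|\nu|\sqrt R\right]\le4\sqrt{\EE[|\nu|^2]\,\EE[R]}<\infty . \]

It remains to prove the statement about generic $f$. By Fatou's lemma, $[\,\cdot\,]$ is a lower semicontinuous seminorm on $C^3[-2,2]$, with the value $\infty$ allowed. If it is unbounded on the unit ball, then each closed set $\{[f]\le n\}$ has empty interior, and their union is meagre.

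To show that it is unbounded, we use a classical Riesz product with imaginary coefficients \cite{Z59}:
\[ w_n(y)=\operatorname{Im}\prod_{\ell=1}^n\left(1+\mathrm{i}\,n^{-1/2}\cos(2\pi4^\ell y)\right). \]
We have $|w_n|\le(1+1/n)^{n/2}\le\sqrt e$. Integers of the form $\sum_\ell\epsilon_\ell4^\ell$ with $\epsilon_\ell\in\{0,\pm1\}$ have only one such representation. Hence $w_n$ has mean zero, and its Fourier coefficient at $4^\ell$ is $1/(2\sqrt n)$ for $1\le\ell\le n$.

Let $f_n'''=w_n$, with $f_n$ and its first two derivatives vanishing at zero. The $f_n$ are bounded in $C^3[-2,2]$, and $f_n''$ has period one. The $L^1$ norm over a period dominates every Fourier coefficient. The second difference of $f_n''$ with step $t$ therefore has $L^1$ norm at least $\sin^2(\pi4^\ell t)/(\pi4^\ell\sqrt n)$. The disjoint intervals $4^{-\ell}/4\le t\le4^{-\ell}/2$ each contribute at least $1/(\pi\sqrt n)$ to $[f_n]$. Thus $[f_n]\ge\sqrt n/\pi$, which completes the proof.
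\end{proof}

\section{Proofs of Proposition~\ref{prop:matrix} and Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
Until $K$ is fixed, the constants $C$ do not depend on it. Fix $j\le J$. Let $e$ be the largest Frobenius distance from $\Sigma$ among the at most four averages used in $Y_j$. By \eqref{eq:hilbert} and the definitions of $n_j$ and $J$,
\begin{align}\label{eq:e}
\|e^2/\alpha_j\|_{L^3}\le\frac{C\alpha\varepsilon}{K8^j\alpha_j}=\frac{C2^{-j}\varepsilon}K\le C\alpha_j .
\end{align}
Setting negative eigenvalues to zero is the Frobenius projection onto the positive semidefinite cone, which contains $\Sigma$. It cannot increase the distance from $\Sigma$. Each $S_i$ used in $Y_j$ therefore satisfies
\begin{align}\label{eq:S}
S_i\succeq\alpha_iI,\qquad\|S_i-\Sigma-\alpha_iI\|\le e .
\end{align}

We first bound the size of $Y_j$. For any invertible $S$,
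\[ QS^{-1}Q'-\Sigma=(Q-\Sigma)+(Q'-\Sigma)-(S-\Sigma)+(S-Q)S^{-1}(S-Q'). \]
For $S=S_j$ or $S=S_{j-1}$, the norm of the right side is at most $3e+4\alpha_j+(4\alpha_j+2e)^2/\alpha_j$. Hence
\begin{align}\label{eq:size}
\|Y_j-\one\{j=0\}\Sigma\|\le C(\alpha_j+e^2/\alpha_j).
\end{align}
The same argument bounds $\|Y_{J+1}\|$ by $C(\alpha_J+e^2/\alpha_J)$, where $e$ satisfies \eqref{eq:e} with $j=J$. Consequently,
\begin{align}\label{eq:size3}
\big\|\,\|Y_j-\one\{j=0\}\Sigma\|\,\big\|_{L^3}\le C\alpha_j\qquad(0\le j\le J+1).
\end{align}

We next bound the negative eigenvalues. Let $P_0=S_0^{-1}$ and $P_j=S_j^{-1}-S_{j-1}^{-1}$ for $1\le j\le J$. With $Q_\pm=(Q\pm Q')/2$, symmetrization removes the cross terms:
\[ Y_j=Q_+P_jQ_+-Q_-P_jQ_- . \]
If $j\ge1$ and $e\le\alpha_j$, then \eqref{eq:S} gives $S_{j-1}-S_j\succeq(3\alpha_j-2e)I\succeq0$. Inversion reverses the order of positive definite matrices, so $0\preceq P_j\preceq\alpha_j^{-1}I$. For $j=0$ this always holds. In both cases $\|Q_-\|\le e$ yields $D_j\le e^2/\alpha_j$. If $j\ge1$ and $e>\alpha_j$, then \eqref{eq:size} yields $D_j\le Ce^2/\alpha_j$. Thus \eqref{eq:e} gives
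\[ \|D_j\|_{L^3}\le C2^{-j}\varepsilon/K\qquad(j\le J). \]
Since $\alpha_{J+1}<\varepsilon/K$, the bound \eqref{eq:size3} gives $\|D_{J+1}\|_{L^3}\le C\varepsilon/K$.

We now fix $K$ so large that $\|D_j\|_{L^3}\le\beta_j/4$ for all $j$. Lemma~\ref{lem:topup} then applies. Every term of \eqref{eq:H} is positive semidefinite, and
\[ \EE[H]=\sum_j\big(\EE[Y_j]+\beta_jI\big)=\Sigma+\varepsilon I . \]
For $j\le J+1$ we have $\varepsilon\le4K\alpha_j$, so $\|W_j\|_{L^2}\le C\varepsilon\le C\alpha_j$. As $B_0=1$, Minkowski's inequality and \eqref{eq:size3} give
\[ \big\|\,\|H-\Sigma\|\,\big\|_{L^2}\le C\sum_{j\ge0}12^{j/2}4^{-j}\alpha\le C\alpha . \]
The expected number of samples is at most $C\sum_j12^{-j}8^j/(\alpha\varepsilon)\le C/(\alpha\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{prop:matrix} to \eqref{eq:Gamma} with $\alpha=c\sqrt v$ and $\varepsilon=\min(\alpha,\lambda/2)$. Let $A(x)$ be the average of $\lceil\alpha^{-2}\rceil$ independent copies of the affine function $u^2/2-ua^\top x$, and put
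\[ \hF(x)=A(x)+\tfrac12x^\top Hx+(\lambda-\varepsilon)q(x). \]
The Hessian of $\hF$ is at least $(\lambda/2)I$ and has mean $\Sigma+\lambda I=\nabla^2F$. The mean of $A$ is the affine part of $F$, so $\hF$ is unbiased. Its variance is at most $C\alpha^2$, which is at most $v$ for small enough $c$. Its expected cost is at most $C(\alpha^{-2}+(\alpha\varepsilon)^{-1})\le C(1/v+1/(\lambda\sqrt v))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\overline T<\infty$. Let $e_1,\dots,e_d$ be the standard basis.

We first prove that $\overline T\ge1/(2v)$. Take $\xi$ constant, $u=1$ and $a=\eta e_1$, where $\eta$ is a sign with mean $\mu$. Use Lemma~\ref{lem:posterior} with $m=1$. By \eqref{eq:grad}, $Z=-\partial_1\hF(0)$ satisfies $\EE[Z\mid\mu]=\mu$, and $\EE[(Z-\mu)^2]\le v$. Conditioning on $\Dcal$ gives $\EE[Z(\chi'/\chi+s_1)]=0$. Conditioning on $\mu$ gives $\EE[Z\chi'/\chi]=-1$ and $\EE[\mu s_1]=0$. Therefore
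\begin{align}\label{eq:CR}
1=\big(\EE[(Z-\mu)s_1]\big)^2\le2v\overline T .
\end{align}

For the second term, let $m=\min(d-1,\lceil v^{-1/2}\rceil)$, so that
\[ m\ge\tfrac12\min(d,v^{-1/2})\qquad\text{and}\qquad m^2v\le4 . \]
Let $\xi$ be uniform on $\{1,\dots,m\}$ and let $u=0$. Given $\xi=i$, let $a=(e_i+\eta e_{m+1})/2$, where $\eta$ is a sign with mean $\mu_i$. Restrict $F$ and $\hF$ to the first $m+1$ coordinates. This preserves convexity, unbiasedness and the variance bound. We have
\[ \nabla^2F=\frac1{4m}\sum_{i=1}^m(e_i+\mu_ie_{m+1})(e_i+\mu_ie_{m+1})^\top+\lambda I . \]
Its first $m$ diagonal entries equal $h:=1/(4m)+\lambda$. The vector $z=e_{m+1}-\sum_{i\le m}\mu_ie_i$ satisfies $z^\top(\nabla^2F)z=\lambda\|z\|^2$.

Let $r=1/(2\sqrt{m+1})$. By rescaling a fixed density, choose the prior $\chi$ with support in $[-r,r]$ and $\int\chi'^2/\chi\le Cm$. Then $\|z\|^2\le2$. We use the same density to average the Hessian of $\hF$. Put
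\[ \varphi(x)=\prod_{i=1}^{m+1}\chi(x_i),\qquad A=-\int\nabla\hF(x)\nabla\varphi(x)^\top dx . \]
The support of $\varphi$ lies in the ball of radius $1/2$. The matrix $A$ is the integral of $\varphi\ge0$ against the distributional Hessian of a convex function, so $A\succeq0$. By \eqref{eq:grad}, $\EE[A\mid\mu]=\nabla^2F$.

Let $I_i=\int p_i'^2/p_i$. Integration by parts and the Cauchy--Schwarz inequality give $\VV[\mu_i\mid\Dcal]\ge1/I_i$. Given $\Dcal$, the matrix $A$ is fixed and positive semidefinite, and the $\mu_i$ are independent. Conditioning first on $\mu$ and then on $\Dcal$, we obtain
\begin{align}\label{eq:leak}
2\lambda\ge\EE[z^\top Az]\ge\sum_{i=1}^m\EE\big[A_{ii}\VV[\mu_i\mid\Dcal]\big]\ge\sum_{i=1}^m\EE\left[\frac{A_{ii}}{I_i}\right]\ge\sum_{i=1}^m\frac{\big(\EE[\sqrt{A_{ii}}]\big)^2}{\EE[I_i]} .
\end{align}

The variance bound prevents $A_{ii}$ from being carried by rare events. Indeed, $A_{ii}-h=-\int(\partial_i\hF-\partial_iF)\,\partial_i\varphi$, so the Cauchy--Schwarz inequality gives
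\[ \sum_{i=1}^m\EE[(A_{ii}-h)^2]\le\int\frac{\chi'^2}\chi\cdot\int\EE\left[\|\nabla\hF-\nabla F\|^2\right]\varphi\le Cmv\le\frac Cm . \]
Since $h\ge1/(4m)$, at least $m/2$ indices satisfy $\EE[A_{ii}^2]\le Ch^2$. For these, H\"older's inequality
\[ h=\EE[A_{ii}]\le\big(\EE[\sqrt{A_{ii}}]\big)^{2/3}\big(\EE[A_{ii}^2]\big)^{1/3} \]
shows that $(\EE[\sqrt{A_{ii}}])^2\ge ch\ge c/(4m)$.

Lemma~\ref{lem:posterior} gives $\sum_i\EE[I_i]\le Cm^2+4\overline T$. By \eqref{eq:CR}, $m^2\le4/v\le8\overline T$, so this sum is at most $C\overline T$. Keep only the above indices in \eqref{eq:leak} and use the inequality between the harmonic and arithmetic means. This yields
\[ 2\lambda\ge\frac cm\cdot\frac{(m/2)^2}{C\overline T}, \]
so $\overline T\ge cm/\lambda$. Together with \eqref{eq:CR}, this proves the theorem.
\end{proof}

\end{document}
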